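# Exact Rates for the Approximate Minimization of Chaotic and Stable Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many states a weighted finite automaton (WFA) needs to approximate a recurrent language model over a one-letter alphabet within error $\varepsilon$. The answer depends on the dynamics of the hidden state. If the dynamics is chaotic and has dimension greater than one, the optimal WFA has asymptotically half as many states as the trivial WFA that lists the probabilities of the short strings. This holds in probability over the output layer. If the hidden state converges to a generic attracting fixed point in $\mathbb R^d$, the optimal size is asymptotic to an explicit constant times $(\log 1/\varepsilon)^{d/(d+1)}$. Both rates hold in the spectral norm and in every $\ell^p$ norm. To prove the first, we evaluate a Hankel determinant at complex values of the output layer and apply the Jones–Wolff theorem on harmonic measure.

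## 1 Introduction

Extracting a weighted finite automaton (WFA) from a recurrent neural network (RNN) replaces a nonlinear model with a linear one that is easier to analyze (Ayache et al., 2018; Weiss et al., 2019). For language models over one letter, Lacroce, Panangaden and Rabusseau (2021) gave an asymptotically optimal method. They truncate the Hankel matrix of the model at length $n$, which already gives a WFA with $n$ states. They then reduce this WFA to $k$ states using Adamyan–Arov–Krein (AAK) theory. As $n$ grows, the error tends to the singular number $\sigma_k$ of the infinite Hankel matrix, and no $k$-state WFA does better.

This guarantee does not say how large $\sigma_k$ is. In particular, it leaves open a basic question: *when the model is an RNN, how much does the AAK step save over the truncation that precedes it?*

A $k$-state WFA over one letter has $2k$ free parameters, so one expects a factor of two on an unstructured list of numbers. An RNN has only finitely many weights, and one might hope for much more. We show that a chaotic RNN of dimension greater than one gives exactly the factor two, while for a stable RNN the saving is unbounded.

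The difficulty is in the lower bounds. The Hankel matrix need not be positive semidefinite, and its entries are determined by finitely many parameters. Thus neither positivity nor independence is available to rule out cancellation in its minors. We use instead the product form of the probabilities, which lets us compute a minor exactly when the output layer takes certain complex values.

**Contributions.** Let $k(\varepsilon)$ be the size of the smallest WFA with spectral error at most $\varepsilon$, and $n(\varepsilon)$ the size of the smallest truncation with that error.

- We prove that $k(\varepsilon)$ has order $\log(1/\varepsilon)$ for typical orbits of any dynamics with positive entropy. If the invariant measure has dimension greater than one, then $k(\varepsilon)/n(\varepsilon)\to 1/2$. Both statements hold in probability over the output layer (Theorem 3.6).
- The same theorem covers Diophantine quasi-periodic dynamics. Its dimension threshold is sharp, because the limit $1/2$ fails on invariant circles (Theorem 3.7).
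- At a generic attracting fixed point with multipliers $\lambda_1,\dots,\lambda_d$, we prove (Theorem 4.1) that
$$\log\frac1{\sigma_k}\sim\frac{2d}{d+1}\Big(d!\prod_{i=1}^d\log\frac1{|\lambda_i|}\Big)^{1/d}k^{1+1/d}.$$
In particular, the singular numbers determine the hidden dimension.
- We transfer these rates to all $\ell^p$ norms, and give truncation lengths with which the extraction method attains them (Section 5).

## 2 Background

### 2.1 Notation

Matrices are written in bold, and $\|\cdot\|$ is the spectral norm. For $u,x\in\mathbb C^d$ we write $u\cdot x=\sum_i u_ix_i$.

If $\mathbf M$ is a bounded operator, $\Pi_k(\mathbf M)=\|\wedge^k\mathbf M\|$ is the product of its $k$ largest singular numbers. This quantity is submultiplicative, and it bounds the modulus of every $k\times k$ minor of $\mathbf M$.

The *dimension* of a nonzero measure $\mu$ is $\dim\mu=\inf\{\dim_H E:\mu(E)>0\}$, where $E$ is Borel and $\dim_H$ is Hausdorff dimension.

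### 2.2 Hankel Matrices and WFAs

We identify a string over one letter with its length. A WFA with $k$ states computes $g(n)=\boldsymbol\alpha^\top\mathbf A^n\boldsymbol\beta$, where $\mathbf A\in\mathbb R^{k\times k}$. The Hankel matrix of $g:\mathbb N\to\mathbb R$ is $\mathbf H_g(i,j)=g(i+j)$. It satisfies $\|\mathbf H_g\|\le\|g\|_{\ell^1}$, and it has rank at most $k$ if and only if a $k$-state WFA computes $g$.

**Theorem 2.1** (Adamyan et al., 1971). *Let $\mathbf H$ be a compact real Hankel matrix with singular numbers $\sigma_0\ge\sigma_1\ge\cdots$. The minimum of $\|\mathbf H-\mathbf G\|$ over real Hankel matrices $\mathbf G$ of rank at most $k$ is $\sigma_k$.*

### 2.3 Recurrent Neural Networks

Over one letter, an RNN receives the same input at every step. Its hidden states therefore form an orbit $h_{n+1}=F(h_n)$ in $\mathbb R^d$, which we assume bounded. For an Elman network, $F(h)=\tanh(\mathbf Wh+b)$.

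A softmax layer chooses between emitting the letter and stopping. We write the difference of its two logits as $u\cdot h+\log t$, and call $\theta=(u,t)\in\Theta=\mathbb R^d\times(0,\infty)$ the *readout*. The hidden states do not depend on $\theta$. The probabilities of emitting at least $n$ letters and exactly $n$ letters are
$$S(n)=\prod_{j<n}\frac1{1+te^{u\cdot h_j}},\qquad f(n)=S(n)-S(n+1)=te^{u\cdot h_n}S(n+1).\tag{1}$$

### 2.4 Potential Theory

The *Riesz measure* of a subharmonic function $v$ on $\mathbb C$ is $\Delta v/2\pi$. The set $\{v=-\infty\}$ is polar, and polar sets have Hausdorff dimension zero. The *potential* of a compactly supported measure $m$ is $p_m(z)=\int\log|z-\zeta|\,dm(\zeta)$. We abbreviate plurisubharmonic to psh.

**Theorem 2.2** (see Hörmander, 1994, §§3.2, 4.1). *Let $V_N$ be psh functions on a domain of $\mathbb C^n$, locally uniformly bounded above.*

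1. *Either $V_N\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a psh function.*
2. *Suppose that $V_N\to V$ in $L^1_{\rm loc}$ with $V$ psh, and that positive measures $m_N$ on a fixed compact subset converge weakly to $m$. Then $\limsup\int V_N\,dm_N\le\int V\,dm$.*

The second part follows by bounding $V_N$ by its convolution with a radial mollifier.

**Theorem 2.3** (Jones and Wolff, 1988). *The harmonic measure of a domain in the Riemann sphere with nonpolar complement is carried by a set of Hausdorff dimension at most one.*

We also need two standard lemmas, which we prove in Appendix B.

**Lemma 2.4.** *Let $\Omega\subset\mathbb C^n$ be open and $x\in\Omega\cap\mathbb R^n$. There are a cube $Q\subset\mathbb R^n$ centred at $x$, a compact set $L\subset\Omega$ and a constant $C$ such that $\int_Q|W|\le C\int_L|W|$ for every psh function $W\le0$ on $\Omega$. The integrals use Lebesgue measure on $\mathbb R^n$ and $\mathbb C^n$, respectively.*

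**Lemma 2.5.** *Let $\mu$ be a compactly supported probability measure on $\mathbb R^d$ with $\dim\mu>1$. For almost every $u\in\mathbb C^d$, the image $\nu_u$ of $\mu$ under $x\mapsto-e^{-u\cdot x}$ has $\dim\nu_u>1$.*

## 3 Approximate Minimization of Chaotic Models

### 3.1 Problem Formulation

Let $\mathbf H=\mathbf H_f$, with $f$ as in (1). Its singular numbers $\sigma_k$ are at most $1$. Let $\mathbf H^n$ be the truncation that keeps the entries with $i+j<n$. It has rank $n$, and
$$\sigma_n\le\|\mathbf H-\mathbf H^n\|,\qquad f(n)\le\|\mathbf H-\mathbf H^n\|\le S(n).\tag{2}$$
By Theorem 2.1, the two sizes to be compared are
$$k(\varepsilon)=\min\{k:\sigma_k\le\varepsilon\},\qquad n(\varepsilon)=\min\{n:\|\mathbf H-\mathbf H^n\|\le\varepsilon\}.$$

Set $s_k=\log(1/\sigma_k)$ and $P_k=s_0+\dots+s_{k-1}=-\log\Pi_k(\mathbf H)$. The sequence $s_k$ is nonnegative and nondecreasing. Hence, whenever $P_k$ is finite and $1\le m\le k$,
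$$\frac{P_k-P_{k-m}}m\le s_k\le\frac{P_{k+m}-P_k}m.\tag{3}$$
Taking $m=\lfloor\delta k\rfloor$ and letting $\delta\to0$ shows that $P_k\sim ck^a$ implies $s_k\sim cak^{a-1}$. The same implication holds for convergence in probability.

In this section the hidden states are fixed. *In probability* refers to an arbitrary distribution of the readout that has a density on $\Theta$.

### 3.2 Assumptions

We use only two properties of the bounded sequence $(h_n)$. The results therefore apply to any black box with a softmax output layer whose hidden states have these properties.

**(A1)** The measures $\frac1n\sum_{j<n}\delta_{h_j}$ converge weakly to a measure $\mu$.

**(A2)** Let
$$\mathcal I_C=\{i:\ |h_{i+m}-h_i|\ge e^{-C\sqrt m}\ \text{ for all }1\le m\le i+1\}.$$
The upper density $\epsilon_C$ of $\mathbb N\setminus\mathcal I_C$ tends to $0$ as $C\to\infty$.

The second assumption excludes orbits that are extremely close to being periodic. Both are automatic for chaotic dynamics.

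**Lemma 3.1.** *Let $F$ be a Lipschitz map of a compact subset of $\mathbb R^d$ into itself, and let $\mu$ be an ergodic invariant probability measure of positive entropy. For $\mu$-almost every $x$, (A1) and (A2) hold for the orbit $F^n(x)$, and for every sequence that approaches this orbit exponentially fast.*

The proof is in Appendix B. Examples, including Elman networks, are in Appendix A.

For complex readouts $(u,t)\in\mathbb C^{d+1}$, define
$$U(u,t)=\int\log|1+te^{u\cdot x}|\,d\mu(x).$$
This function is psh, and it is pluriharmonic near $\Theta$. For $\theta\in\Theta$ we write $\chi=U(\theta)>0$. By (A1), both $S(n)$ and $f(n)$ equal $e^{-\chi n+o(n)}$, locally uniformly on $\Theta$. Then (2) gives
$$n(\varepsilon)\sim\chi^{-1}\log(1/\varepsilon),\qquad\liminf s_k/k\ge\chi.\tag{4}$$

### 3.3 Bounds on Products of Singular Numbers

The upper bound on $\Pi_k(\mathbf H)$ is the simplest case of an estimate of Parfenov (1986).

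**Lemma 3.2.** *Under (A1), $\liminf P_k/k^2\ge\chi$ for every readout.*

*Proof.* Let $e^{-\chi}<r<1$ and $\mathbf R=\operatorname{diag}(1,r,r^2,\dots)$. Then $\mathbf H=\mathbf R\mathbf M\mathbf R$, where $\mathbf M$ is the Hankel matrix of the summable sequence $f(n)r^{-n}$. Hence $\Pi_k(\mathbf H)\le\|\mathbf M\|^kr^{k(k-1)}$. Let $r\to e^{-\chi}$. ∎

For the lower bound we clear denominators in a minor. Define the following entire functions of $(u,t)$:
$$T_k(n)=\prod_{j=n}^{2k-1}(1+te^{u\cdot h_j})\quad(0\le n\le2k),\qquad D_k=\det\big(T_k(i+j)\big)_{0\le i,j\le k}.$$
Let $U_M$ be defined like $U$, with the integrand replaced by its maximum with $-M$.

**Lemma 3.3.** *Assume (A1).*

1. *On $\Theta$, we have $S(2k)^{k+1}|D_k|\le(k+1)\Pi_k(\mathbf H)$.*
2. *For each $M>0$, we have $\frac{\log|D_k|}{k(k+1)}\le U_M+o(1)$ locally uniformly on $\mathbb C^{d+1}$.*
3. *For every $u\in\mathbb C^d$,*
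$$\frac{\log|D_k(u,-e^{-u\cdot h_{k-1}})|}{k(k+1)}=\frac1k\sum_{j=k}^{2k-1}\log\big|1-e^{u\cdot(h_j-h_{k-1})}\big|.$$

*Proof.* 1. Since $S(n)=S(2k)T_k(n)$, the left side is $|\det(S(i+j))_{0\le i,j\le k}|$. Subtract row $i+1$ from row $i$, for $i=0,\dots,k-1$ in turn. The first $k$ rows now have entries $f(i+j)$. Expand along the last row, whose entries are at most $1$.

2. The integrand of $U_M$ is jointly continuous in $(u,t,x)$. So (A1) gives $\log|T_k(n)|\le(2k-n)U_M+o(k)$, uniformly in $n$ and locally uniformly in $(u,t)$. For every permutation $\pi$ of $\{0,\dots,k\}$ we have $\sum_i(2k-i-\pi(i))=k(k+1)$. There are $e^{o(k^2)}$ permutations.

3. At this value of $t$ the factor with $j=k-1$ vanishes, so $T_k(n)=0$ for $n<k$. The matrix is zero above its antidiagonal, and $|D_k|=|T_k(k)|^{k+1}$. ∎

### 3.4 The Limit of the Determinants

The right side in part 3 is an empirical version of $U(u,-e^{-u\cdot h_{k-1}})$. This suggests that the upper bound in part 2 is attained at these points. Each determinant supplies only one hypersurface of such points, so we combine determinants of nearby sizes. Fix $0<\eta\le1$, and set
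$$J_N=\{i\in\mathbb N:N\le i\le(1+\eta)N\},\qquad V_N=\max_{i\in J_N}\frac{\log|D_{i+1}|}{(i+1)(i+2)}.$$
The functions $V_N$ are psh and locally uniformly bounded above.

**Lemma 3.4.** *Assume (A1) and (A2). Every subsequence of $(V_N)$ has a further subsequence converging in $L^1_{\rm loc}(\mathbb C^{d+1})$. Every psh limit $V$ satisfies $V\le U$. Moreover, for almost every $u\in\mathbb C^d$,*
$$V(u,-e^{-u\cdot x})=U(u,-e^{-u\cdot x})\quad\text{for $\mu$-almost every }x.\tag{5}$$

*Proof.* Fix a subsequence, and a constant $C$ with $2\epsilon_C<\eta$. Define
$$\mu_N=\frac1{|J_N|}\sum_{i\in J_N\cap\mathcal I_C}\delta_{h_i},\qquad\Lambda_N=\frac1{|J_N|}\sum_{i\in J_N\cap\mathcal I_C}\frac1{i+1}\sum_{j=i+1}^{2i+1}\delta_{(h_i,h_j)}.$$
Pass to a further subsequence along which $\mu_N$ has a weak limit $\mu'$. By (A1), we have $\mu'\le\mu$ and $\Lambda_N\to\mu'\otimes\mu$. The mass of $\mu'$ is at least $1-2\epsilon_C/\eta>0$.

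We first bound the mass of $\Lambda_N$ near the diagonal. Let $r<1/2$, and fix $j$; only values $j\le5N$ occur. Consider the indices $i\in J_N\cap\mathcal I_C$ with $i<j\le2i+1$ and $|h_i-h_j|<r$, together with $j$ itself. If $i<i'$ are two of these indices, then $i\in\mathcal I_C$, $i'-i\le i+1$ and $|h_i-h_{i'}|<2r$. Hence $i'-i\ge C^{-2}\log^2(1/2r)$. So there are at most $5NC^2/\log^2(1/2r)$ such indices $i$. Each pair $(i,j)$ has weight at most $1/(\eta N^2)$, and therefore
$$\Lambda_N\{(x,y):|x-y|<r\}\le\frac{25C^2}{\eta\log^2(1/2r)}.\tag{6}$$
In particular, $\log|x-y|$ is uniformly integrable with respect to the measures $\Lambda_N$.

Let $\beta$ be normalized Lebesgue measure on a ball of $\mathbb C^d$ centred at $0$, and put
$$\kappa(x)=\int\log|1-e^{u\cdot x}|\,d\beta(u).$$
Under $\beta$, the variable $u\cdot x$ has the law of $|x|u_1$. The law of $u_1$ is rotation invariant, with bounded density and compact support. The circular means of $\log|(e^z-1)/z|$ are continuous in the radius, by Jensen's formula. It follows that $\kappa(x)-\log|x|$ extends continuously to $\mathbb R^d$.

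Let $m_N$ and $m$ be the images of $\beta\otimes\mu_N$ and $\beta\otimes\mu'$ under $(u,x)\mapsto(u,-e^{-u\cdot x})$. Then $m_N\to m$ weakly. Lemma 3.3(3) and (6) give
$$\int V_N\,dm_N\ \ge\ \int\kappa(y-x)\,d\Lambda_N\ \longrightarrow\ \iint\kappa(y-x)\,d\mu'(x)\,d\mu(y)=\int U\,dm>-\infty.\tag{7}$$
Since $m\ne0$, no subsequence of $(V_N)$ tends to $-\infty$ locally uniformly. Theorem 2.2(1) gives the first claim.

Let $V$ be a limit. Lemma 3.3(2) gives $V\le U_M$ for all $M$, so $V\le U$. Applying (7) within the subsequence that defines $V$, and using Theorem 2.2(2), we get $\int V\,dm\ge\int U\,dm>-\infty$. Thus $V=U$ $m$-almost everywhere. The set of pairs $(u,x)$ at which the equality in (5) fails therefore has $\beta\otimes\mu$-measure at most $2\epsilon_C/\eta$. Let $C\to\infty$, and then let the ball grow. ∎

Equation (5) concerns only readouts that do not define a language model. The next lemma carries the equality to all readouts. This is where the dimension is used.

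**Lemma 3.5.** *Let $v\le w$ be subharmonic functions on $\mathbb C$, and let $\nu\neq0$ be the Riesz measure of $w$. If $\dim\nu>1$ and $v=w$ $\nu$-almost everywhere, then $v=w$ everywhere.*

*Proof.* The measure $\nu$ does not charge polar sets. So $w$ is finite $\nu$-almost everywhere, and $v\not\equiv-\infty$. Let $\tau$ be the Riesz measure of $v$. We will show that $\tau\ge\nu$.

Let $K$ be a compact set with $\nu(K)>0$, on which $v=w$ and $w$ is bounded. Then $K$ is nonpolar. Choose a smooth compactly supported $\varphi\ge0$ that equals $1$ near $K$. Subharmonic functions have locally integrable gradients, so
$$\tfrac1{2\pi}\Delta\big(\varphi(w-v)\big)=\varphi\nu-\varphi\tau+g\,dA,$$
where $dA$ is area measure and $g$ is integrable, compactly supported and zero near $K$.

The measures $m_1=\varphi\nu+g^+dA$ and $m_2=\varphi\tau+g^-dA$ have the same mass, and $p_{m_1}-p_{m_2}=\varphi(w-v)$ almost everywhere. Near $K$ we therefore have $p_{m_1}=w+\phi$ and $p_{m_2}=v+\phi$ with the same harmonic function $\phi$. So the two potentials are equal and bounded on $K$.

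Sweep both measures onto $K$ (Theorem B.1):
$$\widehat m_i=m_i|_K+\int_{\mathbb C\setminus K}\omega_z\,dm_i(z),$$
where $\omega_z$ is harmonic measure in the complement of $K$. The potentials of $\widehat m_1$ and $\widehat m_2$ are bounded on $K$. Hence these measures have finite energy and do not charge polar sets. They have equal masses, and their potentials differ by a constant on $K$ outside a polar set. So $\widehat m_1-\widehat m_2$ has zero energy, and $\widehat m_1=\widehat m_2$.

The complement of $K$ has countably many components. By Theorem 2.3, a single Borel set $Z$ with $\dim_HZ\le1$ carries every $\omega_z$. On $K\setminus Z$, the identity $\widehat m_1=\widehat m_2$ reads $\nu=\tau$. Since $\nu(Z)=0$, we get $\tau\ge\nu|_K$. An increasing sequence of such sets $K$ exhausts $\nu$, so $\tau\ge\nu$.

It follows that $v-w$ agrees almost everywhere with a subharmonic function on $\mathbb C$. This function is nonpositive, hence constant. So $v=w+c$ everywhere, and $c=0$ because $v=w$ at a point where both are finite. ∎

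### 3.5 The Optimal Number of States

We can now prove the main result.

**Theorem 3.6.** *Assume (A1) and (A2).*

1. *The ratio $s_k/k$ is bounded in probability as $k\to\infty$. For every $\delta>0$ there is $c>0$ such that, for each sufficiently small $\varepsilon$, with probability at least $1-\delta$,*
$$c\log(1/\varepsilon)\le k(\varepsilon)\le c^{-1}\log(1/\varepsilon).$$
2. *If $\dim\mu>1$, then, in probability,*
$$\sigma_k^{1/k}\to e^{-2\chi}\qquad\text{and}\qquad\frac{k(\varepsilon)}{n(\varepsilon)}\to\frac12.$$

*Proof.* For $\theta\in\Theta$, choose $i\in J_N$ attaining the maximum in $V_N(\theta)$, and put $k=i+1$. We have $P_N\le P_k$ and $\log S(2k)=-2k\chi+o(k)$. Lemma 3.3(1) then gives
$$P_N\le\big((1+\eta)N+2\big)^2\big(2\chi-V_N+o(1)\big),\tag{8}$$
locally uniformly on $\Theta$.

Each point of $\Theta$ has a complex neighbourhood on which $U$ is pluriharmonic and equal to $U_1$. By Lemma 3.3(2), there are constants $\delta_N\to0$ such that $W_N=V_N-U-\delta_N$ is psh and nonpositive there.

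1. By Lemma 3.4, the functions $W_N$ are bounded in $L^1_{\rm loc}$ for large $N$. By Lemma 2.4, the restrictions of $V_N$ are then bounded in $L^1_{\rm loc}(\Theta)$. So (8) shows that $P_N/N^2$ is bounded in probability. The same holds for $s_k/k$, since $ks_k\le P_{2k}$. This gives the lower bound on $k(\varepsilon)$, and (4) gives the upper bound.

2. Let $V$ be a limit as in Lemma 3.4. For fixed $u$, the Riesz measure of $U(u,\cdot)$ is the measure $\nu_u$ of Lemma 2.5. For almost every $u$ it has dimension greater than one, and (5) says that $V(u,\cdot)=U(u,\cdot)$ $\nu_u$-almost everywhere. Lemma 3.5 gives $V(u,\cdot)=U(u,\cdot)$.

Thus $U$ is the only limit, and $V_N\to U$ in $L^1_{\rm loc}(\mathbb C^{d+1})$. Applying Lemma 2.4 to $W_N$, we obtain $V_N\to\chi$ in $L^1_{\rm loc}(\Theta)$.

By (8), $P_N/N^2$ is at most $(1+\eta)^2\chi$ plus a term that tends to zero in probability. Since $\eta$ is arbitrary, Lemma 3.2 gives $P_N/N^2\to\chi$ in probability. By (3), $s_k/k\to2\chi$ in probability. Since $s_k$ is monotone, $k(\varepsilon)/\log(1/\varepsilon)\to1/(2\chi)$ in probability. We conclude with (4). ∎

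The hypothesis $\dim\mu>1$ cannot be weakened to $\dim\mu\ge1$. Recall that $\vartheta$ is *Diophantine* if $\operatorname{dist}(m\vartheta,\mathbb Z)\ge cm^{-a}$ for some $a,c>0$ and all $m\ge1$.

**Theorem 3.7.** *Let $h_n=\Gamma(n\vartheta)$, where $\Gamma:\mathbb R/\mathbb Z\to\mathbb R^d$ is a real-analytic embedding and $\vartheta$ is Diophantine. Then (A1) and (A2) hold with $\dim\mu=1$, but $\liminf P_k/k^2>\chi$ for every readout. Consequently, the conclusion of Theorem 3.6(2) fails.*

*Proof.* The measure $\mu$ is the image of Lebesgue measure under $\Gamma$, and (A2) follows from the Diophantine condition. Solving in Fourier series gives a real-analytic periodic function $\phi$ with
$$\log(1+te^{u\cdot\Gamma(x)})=\chi+\phi(x)-\phi(x+\vartheta).$$
Hence $S(n)=e^{-\chi n+\phi(n\vartheta)-\phi(0)}$, and for some $b>0$,
$$f(n)=e^{-\chi n}\sum_{m\in\mathbb Z}c_me^{2\pi\mathrm imn\vartheta},\qquad|c_m|\le Ce^{-2b|m|}.$$
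With $r$ and $\mathbf R$ as in Lemma 3.2, we have $\mathbf H=\mathbf R\mathbf X\mathbf E\mathbf X^\top\mathbf R$, where
$$\mathbf X(j,m)=(e^{-\chi}/r)^je^{2\pi\mathrm ijm\vartheta}e^{-b|m|/2},\qquad\mathbf E=\operatorname{diag}(c_me^{b|m|}).$$
The matrix $\mathbf X$ is Hilbert–Schmidt, and $\Pi_k(\mathbf E)\le C^ke^{-b\lfloor k^2/4\rfloor}$. Letting $r\to e^{-\chi}$ gives $\liminf P_k/k^2\ge\chi+b/4$.

Finally, since $s_k$ is monotone, either limit in Theorem 3.6(2) would imply $P_k/k^2\to\chi$ in probability. ∎

## 4 Approximate Minimization of Stable Models

Now let $F:\mathbb R^d\to\mathbb R^d$ be real-analytic, as it is for tanh, GRU and LSTM networks. Let $h_*$ be a fixed point whose Jacobian has eigenvalues $\lambda_1,\dots,\lambda_d$, with $0<|\lambda_i|<1$. We write $\lambda^m=\prod_i\lambda_i^{m_i}$, and assume that for some $a,c>0$,
$$|\lambda^m-1|\ge c|m|^{-a}\qquad\text{for all }m\in\mathbb Z^d\setminus\{0\}.\tag{9}$$
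Almost every real matrix satisfies (9), by the Borel–Cantelli lemma applied to the moduli and arguments of its eigenvalues.

**Theorem 4.1.** *Assume (9), and set*
$$\gamma=\frac{2d}{d+1}\Big(d!\prod_{i=1}^d\log\frac1{|\lambda_i|}\Big)^{1/d}.$$
*For almost every $h_0$ in the basin of attraction of $h_*$ and almost every readout,*
$$\log\frac1{\sigma_k}\sim\gamma k^{1+1/d}\qquad\text{and}\qquad k(\varepsilon)\sim\Big(\frac{\log(1/\varepsilon)}\gamma\Big)^{d/(d+1)}.$$

*Proof.* **Reduction to a neighbourhood of $h_*$.** Starting the model at $h_n$ deletes the first $n$ rows of $\mathbf H$ and divides by $S(n)$. The new singular numbers satisfy $\sigma_{k+n}\le S(n)\sigma_k'\le\sigma_k$, so the claimed asymptotics are unaffected. The Jacobian determinant of $F^n$ is a nonzero analytic function, so preimages of null sets under $F^n$ are null. It therefore suffices to treat $h_0$ near $h_*$.

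**Linearization.** By (9), the eigenvalues are distinct and nonresonant. Poincaré's theorem (Arnold, 1988, §25) gives a biholomorphism $\psi$ from a polydisc $\mathcal D$ centred at $0$ onto a complex neighbourhood of $h_*$, with $F(\psi(w))=\psi(\lambda w)$. Here $\lambda w=(\lambda_iw_i)_i$. After rescaling, $\mathcal D$ has radius $2$. If $h_0=\psi(w)$, then $h_n=\psi(\lambda^nw)$.

In place of $t$ we use the limiting stopping probability $q=te^{u\cdot h_*}/(1+te^{u\cdot h_*})$, and we write $\rho=1-q$. Define
$$\xi(w)=u\cdot(\psi(w)-h_*),\qquad\Phi(w)=\prod_{j\ge0}\big(1+q(e^{\xi(\lambda^jw)}-1)\big),\qquad\Psi(w)=e^{\xi(w)}\Phi(\lambda w).$$
These functions are holomorphic in $(w,u,q)\in\Omega=\mathcal D\times\mathbb C^{d+1}$. For real $h_0$ and $\theta\in\Theta$, we have $\Phi(w)>0$. Expanding $\Psi=\sum_{\alpha\in\mathbb N^d}\Psi_\alpha w^\alpha$, equation (1) becomes
$$f(n)=\frac q{\Phi(w)}\rho^n\Psi(\lambda^nw)=\frac q{\Phi(w)}\sum_\alpha\Psi_\alpha w^\alpha z_\alpha^n,\qquad z_\alpha=\rho\lambda^\alpha.\tag{10}$$

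List the multi-indices as $\alpha_0,\alpha_1,\dots$ by decreasing $|\lambda^\alpha|$, breaking ties lexicographically. This order is compatible with addition. Put $b_j=-\log|\lambda^{\alpha_j}|$. Counting lattice points in a simplex gives $b_j\sim\big(j\,d!\prod_i\log(1/|\lambda_i|)\big)^{1/d}$. Hence
$$E_k:=2\sum_{0\le i<j<k}b_i\sim\frac\gamma{2+1/d}\,k^{2+1/d}.$$
By (3), it is enough to prove that $P_k\sim E_k$.

For a set $I$ of $k$ multi-indices, let $\mathcal V_I$ be the Vandermonde determinant of $(\lambda^\alpha)_{\alpha\in I}$. The $i$-th element of $I$, counted from zero, satisfies $|\lambda^\alpha|\le e^{-b_i}$. So
$$|\mathcal V_I|^2\le2^{k^2}e^{-E_k}.\tag{11}$$

**Lower bound on $P_k$.** Let $v_\alpha=(z_\alpha^n)_{n\ge0}$. By (10), $\mathbf H=\frac q{\Phi(w)}\sum_\alpha\Psi_\alpha w^\alpha v_\alpha v_\alpha^\top$, and the sum converges absolutely. Cauchy's determinant formula gives
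$$\Big\|\bigwedge_{\alpha\in I}v_\alpha\Big\|^2=\det\Big(\frac1{1-z_\alpha\bar z_{\alpha'}}\Big)_{\alpha,\alpha'\in I}\le(1-\rho^2)^{-k^2}|\mathcal V_I|^2.$$
Expand $\wedge^k\mathbf H$ as a sum over $I$. Using (11) and $\sum_I\prod_{\alpha\in I}|\Psi_\alpha w^\alpha|\le(\sum_\alpha|\Psi_\alpha w^\alpha|)^k$, we obtain $P_k\ge E_k-O(k^2)$.

**Upper bound on $P_k$.** By the Cauchy–Binet formula,
$$\widetilde D_k:=\det\big(\Psi(\lambda^{i+j}w)\big)_{0\le i,j<k}=\sum_{|I|=k}\mathcal V_I^2\prod_{\alpha\in I}\Psi_\alpha w^\alpha.$$
By (10), this differs from a minor of $\mathbf H$ by a factor $e^{O(k^2)}$. Thus
$$P_k\le-\log|\widetilde D_k|+O(k^2).\tag{12}$$
By (11), $\log|\widetilde D_k|\le-E_k+O(k^2)$ locally uniformly on $\Omega$.

We now find a Taylor coefficient of nearly this size. Let $I_0=\{\alpha_0,\dots,\alpha_{k-1}\}$ and $\bar\alpha=\alpha_0+\dots+\alpha_{k-1}$. Every other set $I$ has a sum that comes strictly later in our order. So the coefficient of $w^{\bar\alpha}$ in $\widetilde D_k$ is $\mathcal V_{I_0}^2\prod_{i<k}\Psi_{\alpha_i}$.

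Use the coordinates $y=\psi'(0)^\top u$ in place of $u$. Then $\xi$ is linear in $y$, and $\xi=y\cdot w+O(|w|^2)$. At $q=0$ we have $\Psi=e^\xi$, so $\Psi_\alpha$ equals $y^\alpha/\alpha!$ plus terms of lower total degree in $y$. The coefficient of $w^{\bar\alpha}y^{\bar\alpha}q^0$ in $\widetilde D_k$ is therefore
$$\mathcal V_{I_0}^2\Big/\prod_{i<k}\alpha_i!.$$
For $i<k$ we have $|\alpha_i|=O(k)$, so $\log\alpha_i!=O(k\log k)$. For $i<j<k$, (9) gives $|\lambda^{\alpha_i}-\lambda^{\alpha_j}|\ge e^{-b_i}k^{-O(1)}$. By Cauchy's inequality, the maximum of $\log|\widetilde D_k|$ on the closed unit polydisc in $(w,y,q)$ is at least $-E_k-O(k^2\log k)$.

Theorem 2.2(1) now shows that the psh functions
$$W_k=\frac{\log|\widetilde D_k|+E_k}{k^2\log k}$$
are bounded in $L^1_{\rm loc}(\Omega)$. Pass to the holomorphic coordinates $(h_0,u,q)$, subtract a local upper bound, and apply Lemma 2.4. This shows that they are also bounded in $L^1_{\rm loc}$ of the real parameters.

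Take $k_m=m^{2d}$. Since $\sum_mk_m^{-1/d}\log k_m<\infty$, the series $\sum_mk_m^{-1/d}(\log k_m)|W_{k_m}|$ converges almost everywhere. Its terms then tend to zero, which means that $-\log|\widetilde D_{k_m}|\sim E_{k_m}$. With (12) and the lower bound, this gives $P_{k_m}\sim E_{k_m}$. Since $P_k$ is monotone and $k_{m+1}/k_m\to1$, we conclude that $P_k\sim E_k$. ∎

## 5 Error in Other Norms and Length of the Truncation

The rates above are not specific to the spectral norm. For $1\le p\le\infty$, let $e_{k,p}$ be the infimum of $\|f-g\|_{\ell^p}$ over functions $g$ computed by $k$-state WFAs. The case $p=1$ corresponds to total variation.

**Theorem 5.1.** *For any bounded sequence of hidden states and any readout, $\log(1/e_{k,p})=s_k+O(\log s_k)$ as $k\to\infty$, provided $\sigma_k>0$. The AAK approximation attains this rate. Hence the asymptotics of $k(\varepsilon)$ in Theorems 3.6 and 4.1 also hold when the error is measured in $\ell^p$.*

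*Proof.* Let $n$ be the least integer with $S(n)\le\sigma_k/2$. Since $S$ decays exponentially and $\sigma_k\le S(k)$, both $n$ and $k$ are $O(s_k)$.

Let $g$ be computed by a $k$-state WFA. The leading $n\times n$ block of $\mathbf H_g$ has rank at most $k$, and it is within $n\|f-g\|_{\ell^\infty}$ of the corresponding block of $\mathbf H$. The remainder of $\mathbf H$ is nonnegative and entrywise at most $\mathbf H-\mathbf H^n$, so its norm is at most $S(n)$. Thus $\sigma_k\le n\|f-g\|_{\ell^\infty}+S(n)$, and $e_{k,p}\ge\sigma_k/(2n)$.

Conversely, let $g$ be the AAK approximation of rank at most $k$. The Hankel matrix $\mathbf H^n-\mathbf H_g$ has rank at most $n+k$ and norm at most $3\sigma_k/2$. Every term of its defining sequence occurs on its diagonal or its first superdiagonal. The $\ell^1$ norm of each of these is at most the trace norm. Hence $\|f-g\|_{\ell^1}\le\sigma_k/2+3(n+k)\sigma_k$. ∎

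Our results also indicate how to choose the truncation. Let $\mathbf G_k^n$ be the optimal approximation of $\mathbf H^n$ of rank at most $k$. The bound of Lacroce et al. (2021) is
$$\|\mathbf H-\mathbf G_k^n\|\le\sigma_k+2S(n).$$
In the setting of Theorem 3.6(2), the choice $n=2k$ already attains the optimal exponential rate, and further queries to the network cannot improve it. In the setting of Theorem 4.1, the optimal rate is attained with $n\sim\gamma k^{1+1/d}/\log(1/\rho)$.

## 6 Related Work

The closest work is that of Lacroce et al. (2021), which builds on the finite-rank algorithm of Balle et al. (2021). It bounds the error in terms of $\sigma_k$, but does not estimate $\sigma_k$. Other extraction methods are given by Ayache et al. (2018), Weiss et al. (2019) and Agarwal et al. (2026). Svete and Cotterell (2023) study the converse problem of simulating automata by RNNs. Song (2026) proves that $\Theta(\log^2(1/\varepsilon))$ linear states are necessary and sufficient for a prescribed power-law memory, using the known spectrum of the corresponding positive Hankel operator. We know of no earlier exact rate for the Hankel singular numbers of an RNN language model.

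In rational approximation, the factor two appears in Gonchar's conjecture, proved by Parfenov (1986) and Prokhorov (1993) through products of singular numbers. That result is an upper bound on the error along a subsequence. Work of Stahl and of Gonchar and Rakhmanov (1987) gives the exact rate for multivalued functions that continue analytically outside a polar set. For single-valued functions of this kind, the decay is known to be faster than geometric. Baratchart et al. (2024) give a recent account of both cases. Theorem 3.6 proves a matching lower bound without any analytic continuation of the generating function. Theorem 4.1 finds the exact faster-than-geometric rate for the meromorphic functions defined by (10). For the general relation between Hankel determinants and the growth of meromorphic functions, see Beauduin (2026). Driver and Lubinsky (1991) study Padé approximation of a special $q$-hypergeometric series whose coefficients are products along a rotation.

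Several of our techniques have precedents. Obtaining lower bounds from subharmonicity in a complexified parameter goes back to Herman (1983). Comparing Riesz measures on the set where two subharmonic functions agree is a classical theme, going back to de la Vallée Poussin; see Eremenko et al. (1992). The lattice count behind the exponent $1+1/d$ is familiar from dynamical determinants (Fried, 1986).

## 7 Conclusion

We determined how much optimal approximate minimization saves over truncation for two broad classes of recurrent language models. For chaotic or Diophantine quasi-periodic dynamics of dimension greater than one, it saves exactly a factor of two. At a generic attracting fixed point, it reduces $n$ states to a constant times $n^{d/(d+1)}$.

The results concern exact real arithmetic and a one-letter alphabet. Theorem 3.6 gives convergence in probability, and we have not proved almost sure convergence. For chaotic measures of dimension at most one, such as those of interval maps, we obtain the order of $k(\varepsilon)$ but not its constant. In view of Theorem 3.7, finding that constant will require more information about the orbit than (A1) and (A2).

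## References

- V. M. Adamyan, D. Z. Arov, M. G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR-Sb.* 15, 1971.
- S. Agarwal, A. A. Faizi, S. Singh, A. Thakkar. From transformers to weighted automata: towards the verification of large language models. arXiv:2610.04569, 2026.
- V. I. Arnold. *Geometrical Methods in the Theory of Ordinary Differential Equations*. Springer, 1988.
- S. Ayache, R. Eyraud, N. Goudian. Explaining black boxes on sequential data using weighted automata. *ICGI*, 2018.
- B. Balle, C. Lacroce, P. Panangaden, D. Precup, G. Rabusseau. Optimal spectral-norm approximate minimization of weighted finite automata. *ICALP*, 2021.
- L. Baratchart, H. Stahl, M. Yattselev. n-th root optimal rational approximants to functions with polar singular set. arXiv:2405.16308, 2024.
- L. Barreira, Ya. Pesin, J. Schmeling. Dimension and product structure of hyperbolic measures. *Ann. of Math.* 149, 1999.
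- K. Beauduin. Meromorphic order from Taylor coefficients, least singular values of Hankel matrices and rational approximants. arXiv:2610.39453, 2026.
- K. A. Driver, D. S. Lubinsky. Convergence of Padé approximants for a q-hypergeometric series (Wynn's power series I). *Aequationes Math.* 42, 1991.
- A. Eremenko, B. Fuglede, M. Sodin. On the Riesz charge of the lower envelope of δ-subharmonic functions. *Potential Anal.* 1, 1992.
- K. Falconer. *Techniques in Fractal Geometry*. Wiley, 1997.
- D. Fried. The zeta functions of Ruelle and Selberg I. *Ann. Sci. École Norm. Sup.* 19, 1986.
- A. A. Gonchar, E. A. Rakhmanov. Equilibrium distributions and the rate of rational approximation of analytic functions. *Mat. Sb.* 134, 1987.
- M. Herman. Une méthode pour minorer les exposants de Lyapounov. *Comment. Math. Helv.* 58, 1983.
- L. Hörmander. *Notions of Convexity*. Birkhäuser, 1994.
- K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4, 1991.
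- P. W. Jones, T. H. Wolff. Hausdorff dimension of harmonic measures in the plane. *Acta Math.* 161, 1988.
- C. Lacroce, P. Panangaden, G. Rabusseau. Extracting weighted automata for approximate minimization in language modelling. arXiv:2106.02965, 2021.
- F. Ledrappier, L.-S. Young. The metric entropy of diffeomorphisms I, II. *Ann. of Math.* 122, 1985.
- D. Ornstein, B. Weiss. Entropy and data compression schemes. *IEEE Trans. Inform. Theory* 39, 1993.
- O. G. Parfenov. Estimates of the singular numbers of the Carleson imbedding operator. *Mat. Sb.* 131, 1986.
- V. A. Prokhorov. Rational approximation of analytic functions. *Mat. Sb.* 184, 1993.
- E. B. Saff, V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.
- B. Saussol, S. Troubetzkoy, S. Vaienti. Recurrence and Lyapunov exponents. *Moscow Math. J.* 3, 2003.
- Y. Song. The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.
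- A. Svete, R. Cotterell. Recurrent neural language models as probabilistic finite-state automata. arXiv:2310.05161, 2023.
- G. Weiss, Y. Goldberg, E. Yahav. Learning deterministic weighted automata with queries and counterexamples. *NeurIPS*, 2019.
- L.-S. Young. What are SRB measures, and which dynamical systems have them? *J. Stat. Phys.* 108, 2002.

## Appendix A: Examples

**Rotations.** Consider the linear RNN on $\mathbb R^4$ that rotates two coordinate planes by $2\pi\sqrt2$ and $2\pi\sqrt3$, with $h_0=(1,0,1,0)$. Its orbit is equidistributed on a two-dimensional torus, and $|h_{i+m}-h_i|\ge c/m$. So $k(\varepsilon)/n(\varepsilon)\to1/2$ in probability. If one plane is removed, this limit fails by Theorem 3.7.

**Chaotic attractors.** Let $\mu$ be an ergodic Sinai–Ruelle–Bowen (SRB) measure of a $C^2$ diffeomorphism, with a positive Lyapunov exponent and no zero exponent. Its entropy is positive. Its unstable dimension is a positive integer and its stable dimension is positive (Ledrappier and Young, 1985). Its dimension is the sum of the two (Barreira et al., 1999). Hence $\dim\mu>1$, and Theorem 3.6(2) applies to $\mu$-almost every orbit.

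This covers nonperiodic Axiom A attractors and the Hénon attractors of Benedicks and Carleson (see Young, 2002). In the Axiom A case, the stable foliation is absolutely continuous. So Lebesgue-almost every orbit in the basin approaches a $\mu$-typical orbit exponentially fast, and Lemma 3.1 applies to it too.

**Elman networks.** Take a smooth embedding of a solid torus $\mathcal T\subset\mathbb R^3$ into its interior whose attractor is the Smale solenoid. By Hornik (1991), it can be approximated in $C^1(\mathcal T)$ by a map $G(x)=\mathbf B\tanh(\mathbf Ax+b)$. If the approximation is close enough, $G$ is also an embedding with a hyperbolic solenoid attractor.

Put $\iota(x)=\tanh(\mathbf Ax+b)$ and $F(h)=\tanh(\mathbf A\mathbf Bh+b)$. Then $F\circ\iota=\iota\circ G$, and $\iota$ is bi-Lipschitz on $\mathcal T$ because $\mathbf B\iota=G$. Thus $\iota$ carries the SRB measure of $G$ to an $F$-invariant measure with the same entropy and dimension. Moreover, $h_{n+1}=\iota(G^n(\mathbf Bh_0))$ and $\mathbf B$ is surjective. So Theorem 3.6(2) applies to the Elman network $F$ for Lebesgue-almost every $h_0\in\mathbf B^{-1}\mathcal T$.

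## Appendix B: Proofs

### Balayage

The proof of Lemma 3.5 uses the following classical facts. The *energy* of a measure $m$ is $-\int p_m\,dm$.

**Theorem B.1** (see Saff and Totik, 1997, §II.4 and Lemma I.1.8).

1. *Let $K\subset\mathbb C$ be compact and nonpolar. For $z\notin K$, let $\omega_z$ be the harmonic measure with pole $z$ of the component of the complement of $K$, in the Riemann sphere, that contains $z$. Let $m$ be a finite positive measure of compact support, and put $\widehat m=m|_K+\int_{\mathbb C\setminus K}\omega_z\,dm(z)$. There is a constant $c$ such that $p_{\widehat m}\ge p_m-c$ on $K$, with equality outside a polar set.*
2. *Compactly supported positive measures of finite energy do not charge polar sets. If two of them have equal mass and their difference has zero energy, they are equal.*

### Proof of Lemma 2.4

Assume that $x=0$ and that $\Omega$ contains the closed polydisc of radius $r$. Let $L_0$ be a closed disc inside the open upper half-disc of radius $r$. There is $c>0$ such that, for all $\zeta\in L_0$, the harmonic measure $\omega_\zeta$ of the half-disc is at least $c$ times Lebesgue measure on $[-r/2,r/2]$.

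Put $Q=[-r/2,r/2]^n$ and $L=L_0^n$. For $\zeta\in L$, subharmonicity in each variable and the inequality $W\le0$ give
$$W(\zeta)\le\int W\,d\omega_{\zeta_1}\cdots d\omega_{\zeta_n}\le c^n\int_QW.$$
Integrate over $\zeta\in L$. ∎

### Proof of Lemma 2.5

This is the usual energy proof of Marstrand's projection theorem. Choose $1<s<s'<\min(2,\dim\mu)$. For $\mu$-almost every $x$, we have $\mu(B(x,r))\le C(x)r^{s'}$ for all $r>0$ (Falconer, 1997, Chapter 10). Splitting according to the size of $C(x)$, we write $\mu$ as a countable sum of measures $\mu_l$ with finite $s$-energy $\iint|x-y|^{-s}\,d\mu_l\,d\mu_l$.

Let $\beta$ be normalized Lebesgue measure on a ball of $\mathbb C^d$ centred at $0$. Since $s<2$, we have $\int|u\cdot x|^{-s}\,d\beta(u)=C|x|^{-s}$ with $C<\infty$. By Fubini's theorem, for almost every $u$ the image of each $\mu_l$ under $x\mapsto u\cdot x$ has finite $s$-energy. Such a measure vanishes on sets of dimension less than $s$. Finally, $z\mapsto-e^{-z}$ is locally bi-Lipschitz, so $\dim\nu_u\ge s$. ∎

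### Proof of Lemma 3.1

Property (A1) follows from Birkhoff's theorem. For (A2) we use the relation between entropy and recurrence, as in Saussol et al. (2003).

Partition the compact set by a finite grid of coordinate hyperplanes, fine enough that $F$ has entropy $\mathsf h>0$ with respect to the partition. Monotone functions are differentiable almost everywhere, so we can position the hyperplanes so that the $r$-neighbourhood of the grid has measure $O(r)$. By the Borel–Cantelli lemma, for almost every $x$ there is $c(x)>0$ such that $F^l(x)$ is at distance at least $c(x)(l+1)^{-2}$ from the grid, for all $l\ge0$.

Let $R_n(x)$ be the first time at which the initial $n$ symbols of the itinerary of $x$ recur. Ornstein and Weiss (1993) proved that $\frac1n\log R_n(x)\to\mathsf h$ almost everywhere.

For large $m$, take $n=\lceil(2/\mathsf h)\log m\rceil+1$, so that $n\le m<R_n(x)$. Then, for some $l<n$, the points $F^l(x)$ and $F^{l+m}(x)$ lie in different cells. If $L\ge1$ is a Lipschitz constant for $F$, we obtain
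$$|F^m(x)-x|\ge c(x)L^{-n}n^{-2}\ge m^{-O(1)}.$$
In particular, $x$ is not periodic. Hence the increasing sets
$$X_C=\{x:|F^m(x)-x|\ge e^{-C\sqrt m}\text{ for all }m\ge1\}$$
satisfy $\mu(X_C)\to1$. Applying Birkhoff's theorem to $X_C$, for integer $C$, proves (A2) for almost every orbit.

Finally, suppose that $|h_n-F^n(x)|=O(e^{-an})$ for some $a>0$. Property (A1) is unchanged. If $i$ is large, $F^i(x)\in X_C$ and $1\le m\le i+1$, then
$$|h_{i+m}-h_i|\ge e^{-C\sqrt m}-O(e^{-ai})\ge e^{-(C+1)\sqrt m}.$$
So (A2) also holds for $(h_n)$. ∎
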